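\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{algorithm}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\LPOpt}{\mathsf{LPOpt}}
\newcommand{\score}{\mathsf{score}}

\begin{document}

\title{How Much Preemption Do Non-Martingale Bandits Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite-horizon bandit problem, each arm is a known Markov chain with
rewards on its states, and we want to spend $B$ plays so as to maximize the
expected reward. If the rewards form a martingale, a constant fraction of the
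optimum can be earned without ever returning to an arm. Gupta, Krishnaswamy,
Molinaro and Ravi showed that this fails for general rewards. How much is lost,
then, by never returning? And how often must a good policy return?

We show that policies which play each arm in at most $k\le\ln B$ contiguous
sessions earn, in the worst case, exactly a $(\ln y+O(1))/y$ fraction of the
optimum, where $y=(\ln B)/k$. In particular, the benefit of preemption is
$(1+o(1))\ln B/\ln\ln B$. The same formula holds with $y=\ln(B/M)$ for policies
that make fewer than $M$ returns in total, for policies that keep at most $M$
arms open, and for non-preemptive policies with $M-1$ extra plays. A single
LP-rounding algorithm attains all these bounds.

Beyond logarithmically many sessions, further preemption buys little in the
worst case. With $\log_2(B+1)$ sessions per arm one can earn a quarter of the
optimum, and with $O_\varepsilon(\sqrt{B\log B})$ sessions a
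$\frac12-\varepsilon$ fraction. But a $\frac12+\varepsilon$ fraction requires
$\Omega(\varepsilon B)$ sessions, even with two arms.
\end{abstract}

\section{Introduction}

A bandit policy is much easier to carry out if it deals with each arm once and
then discards it. An arm may be a trial that has to be set up, or a computation
whose state has to be stored, and coming back to it has a cost that the budget
of plays does not record. When the rewards satisfy the martingale property, as
in Bayesian learning, little is lost by such \emph{non-preemptive} policies:
they earn a constant fraction of the optimum~\cite{FM11}, and in fact nearly
half of it~\cite{GM13}.

Gupta, Krishnaswamy, Molinaro and Ravi~\cite{GKMR11} gave the first
constant-factor approximation for arms that are arbitrary Markov chains. Their
policy moves back and forth between arms, and they showed that this cannot be
avoided: on some instances, every non-preemptive policy earns a vanishing
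fraction of the optimum~\cite[Appendix~A.3]{GKMR11}. Accordingly,
Ma~\cite{Ma18} treated the preemptive and non-preemptive problems separately,
comparing each algorithm with the best policy of its own kind.

This tells us that some preemption is needed, but not how much. Would it be
enough to return to each arm ten times? To keep $\sqrt B$ arms on hold? To give
a non-preemptive policy a few extra plays? These lead to the question of this
paper: what fraction of the unrestricted optimum can be earned with a given
amount of preemption?

\subsection{Results}

A \emph{session} is a maximal block of consecutive plays of one arm, and a
\emph{return} is a session that is not the first session of its arm. The
\emph{width} of a run is the maximum, over $t$, of the number of arms that are
played both in the first $t$ steps and after them. Limits on these quantities
must hold in every run. The \emph{ratio} of a class of policies is the infimum,
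over all instances with budget $B$, of the best expected reward in the class
divided by $\Opt$, the expected reward of the best unrestricted policy with $B$
plays.

Our first result is that several ways of limiting preemption obey the same
formula, including its leading constant.

\begin{theorem}\label{thm:main1}
Let $k\ge1$ and $1\le M\le B$ be integers. Consider any of the following
classes of policies, with the indicated parameter $y$:
\begin{enumerate}
\item[(a)] at most $k$ sessions per arm and $B+M-1$ plays, with
$y=\frac1k\ln(B/M)$;
\item[(b)] fewer than $M$ returns and at most $B$ plays, with $y=\ln(B/M)$;
\item[(c)] width at most $M$ and at most $B$ plays, with $y=\ln(B/M)$.
\end{enumerate}
If $y\ge1$, then the ratio of the class lies between $(\ln y-3)/y$ and
$(\ln y+7)/y$. The lower bound is attained in time polynomial in $B$ and the
size of the instance.
\end{theorem}

Taking $k=M=1$, the largest possible benefit of preemption is
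$\ln B/(\ln\ln B+O(1))$. A constant ratio needs $\Omega(\log B)$ sessions per
arm, $\Omega(B)$ returns in total, and $\Omega(B)$ arms open at once. For
example, allowing $B^{0.99}$ returns improves the ratio by only a constant
factor over allowing none.

One might expect the ratio to approach $1$ once $k$ is well above $\log B$. Our
second result shows that it stops at one half.

\begin{theorem}\label{thm:main2}
Let $B\ge3$, and let $\alpha(k)$ be the ratio of policies with at most $k$
sessions per arm and $B$ plays. There is an absolute constant $C$ such that
\begin{enumerate}
\item[(a)] $\alpha(k)\ge\frac14$ if $k\ge\log_2(B+1)$;
\item[(b)] $\alpha(k)\ge\frac12-\varepsilon$ if $0<\varepsilon<\frac12$ and
$k\ge C\varepsilon^{-5/2}\sqrt{B\ln B}$;
\item[(c)] $\alpha(k)\le\frac12+\frac{k}{B-2}$ for every $k$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are efficient black-box transformations that apply to any
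policy. For instance, (a) turns Ma's $\frac4{27}$-approximation into a
$\frac1{27}$-approximation with $\log_2(B+1)$ sessions per arm.
Table~\ref{tab:results} collects the bounds. For $k$ between $\log B$ and
$\sqrt{B\log B}$, we determine the ratio only up to a factor of $2+o(1)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Restriction & Ratio\\ \hline
No preemption & $(\ln\ln B+O(1))/\ln B$\\
$k\le\ln B$ sessions per arm & $(\ln y+O(1))/y$, \ $y=(\ln B)/k$\\
$k$ sessions per arm, $\log_2(B+1)\le k\ll B$ & between $1/4$ and $1/2+o(1)$\\
$k$ sessions per arm, $\sqrt{B\log B}\ll k\ll B$ & $1/2+o(1)$\\ \hline
Fewer than $M\le B/e$ returns & $(\ln y+O(1))/y$, \ $y=\ln(B/M)$\\
Width at most $M$ & the same\\
No preemption, $M-1$ extra plays & the same\\ \hline
\end{tabular}
\caption{The value of limited preemption}\label{tab:results}
\end{table}

\subsection{Why Earlier Roundings Don't Suffice, and Our Techniques}

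Without the martingale property, a reward may lie so deep in an arm that it can
be reached only if the other arms have received very few plays. How few is a
property of the reward, and one arm can hold rewards at every scale from $1$ to
$B$. The algorithms of~\cite{GKMR11,Ma18} cope with this by switching between
arms in the order suggested by a time-indexed LP, and they do not try to limit
the number of switches.

\textbf{Few sessions.} A natural attempt is to pick one scale and serve all
arms at that scale. This earns about a $1/\log B$ fraction, which is not tight.
We instead give each arm its own random window of scales. Since the windows are
spread out, few arms compete at any one scale, and so each window can span a
factor of about $y$. This is the source of the term $\ln y$. The difficulty is
that an arm served in a late window must first make the plays that belong to
earlier scales, and these may be very many. We use a form of the gap filling
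of~\cite{GKMR11} to charge each long stretch of plays to the single scale at
which it begins, and we cut the stretch short unless that scale is in the
window.

\textbf{Many sessions.} To obtain the exact constant $\frac12$, we compare with
the optimal policy directly rather than through an LP. We simulate it, and play
arms ahead of the simulation in batches. Playing ahead wastes time, and even one
wasted play can destroy a reward. We recover the time by leaving some arms
unplayed and inventing their outcomes. The main lemma shows that, apart from a
small random sample, it is enough to sacrifice one of two arms, and that these
two can be identified online.

\subsection{Roadmap}

Section~\ref{sec:few} gives the rounding algorithm behind
Theorem~\ref{thm:main1}. Section~\ref{sec:many} gives the simulations behind
Theorem~\ref{thm:main2}(a) and (b), and also treats limits on the
\emph{expected} number of sessions. The examples proving the upper bounds in
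both theorems are in Appendix~\ref{app:bad}.

\subsection{Related Work}

Approximation algorithms for budgeted learning begin with Guha and
Munagala~\cite{GM07}, who built on the work of Dean, Goemans and
Vondr\'ak~\cite{DGV08} on stochastic knapsack. For general Markov chains,
\cite{GKMR11} obtain a $\frac1{48}$-approximation. Ma~\cite{Ma18} improves this
to $\frac4{27}$, an analysis that Guha~\cite{Guh26} shows to be tight, and gives
a $(\frac12-\varepsilon)$-approximation of the best non-preemptive policy. The
closest result to ours is the example in~\cite[Appendix~A.3]{GKMR11}. It is
presented there as an unbounded gap; taking its parameters $n$, $m$ and $L$ to
be of the same order gives $\Omega(\log B/\log\log B)$. Our algorithm shows that
this order is the worst possible. We know of no earlier matching bound, and no
earlier tradeoff for limited preemption, in this model.

Alon, Azar and Berlin~\cite{AAB21} ask the analogous question for deterministic
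jobs with release times and deadlines. There, $k$ preemptions per job lose a
factor $\Theta(\min\{\log_{k+1}n,\log_{k+1}P\})$, where $P$ is the ratio of the
longest job to the shortest. The dependence on $k$ is quite different here.
Barak and Talgam-Cohen~\cite{BT26} study stochastic knapsack with a limit on
another resource, adaptivity.

\section{Bandits with Few Sessions}\label{sec:few}

In this section we prove the lower bounds of Theorem~\ref{thm:main1}. They hold
even against the LP optimum.

\subsection{Problem Definitions and Notation}

There are $n$ arms. Arm $i$ is a finite Markov chain with start state $\rho_i$,
and different arms have disjoint sets of states. Playing an arm in state $u$
earns $r_u\ge0$ and moves the arm to state $v$ with probability $p_{u,v}$; the
other arms stay where they are. A policy makes one play per step, may use
randomness and all earlier outcomes, and may stop at any time. We only consider
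instances with $\Opt>0$.

It is convenient to draw the whole trajectory of each arm in advance,
independently across arms, and to reveal it as the arm is played. We write
$(i,d)$ for the $d$th play of arm $i$, and call $d$ its \emph{index}. The reward
of $(i,d)$ depends only on the trajectory of arm $i$.

We describe our algorithms without a budget, and count only the plays that fall
within it. Stopping a run when the budget is exhausted cannot increase its
sessions, returns or width. Also, a run with fewer than $M$ returns has width at
most $M$: among the arms played both by time $t$ and after it, all but at most
one have a return.

\subsection{LP Relaxation}

We use the time-indexed relaxation of~\cite{GKMR11}, in the form given
in~\cite{Ma18}. The variable $s_{u,t}$ is the probability that the arm
containing $u$ is in state $u$ at the start of step $t$, and $z_{u,t}$ is the
probability that it is played from $u$ in that step.
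\begin{alignat*}{2}
\max\ & \textstyle\sum_{u,t}r_u\,z_{u,t}\\
&s_{u,1}=\mathbf 1[u\text{ is a start state}] &\qquad&\forall u\\
&s_{u,t+1}=s_{u,t}-z_{u,t}+\textstyle\sum_v z_{v,t}\,p_{v,u}
  &&\forall u,\ 1\le t<B\\
&0\le z_{u,t}\le s_{u,t} &&\forall u,\ 1\le t\le B\\
&\textstyle\sum_u z_{u,t}\le1 &&\forall\, 1\le t\le B
\end{alignat*}
The probabilities arising from any policy are feasible, so the optimal value
satisfies $\LPOpt\ge\Opt$. Fix an optimal solution $(s,z)$.

\subsection{The Rounding Algorithm}

The algorithm has an integer parameter $M\in[1,B]$ and a real parameter $x>2$,
and it is allowed $B+M-1$ plays. We set
\[ W=x/2,\qquad h=\ln W, \]
and note that $0<h<x$.

\subsubsection{Phase I: Single-Arm Schedules}

Imagine running arm $i$ alone for $B$ steps, playing it at step $t$ with
probability $z_{u,t}/s_{u,t}$ if its state is $u$. By induction on $t$, it is in
state $u$ at step $t$ with probability $s_{u,t}$, and is played there with
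probability $z_{u,t}$. We call this random process the \emph{schedule} of arm
$i$. Its plays are the \emph{scheduled} plays, and $t_{i,d}$ denotes the step at
which $(i,d)$ is scheduled.

The schedules of different arms are independent, and their total expected reward
is $\LPOpt$. Whether $(i,d)$ is scheduled, and at which step, is determined by
the outcomes of the first $d-1$ plays and the coins of the schedule. So the
algorithm knows this before it has to make the play.

Define the \emph{allowance} of a scheduled play to be
\[ a_{i,d}=\max\{M,\ t_{i,d}-d+1\}. \]
It is an integer in $[M,B]$ and is non-decreasing in $d$.

\begin{observation}\label{obs:allow}
If a scheduled play $(i,d)$ is made after fewer than $a_{i,d}$ plays of other
arms, then it is made by time $a_{i,d}+d-1\le B+M-1$.
\end{observation}

The next lemma is our only use of the constraint that couples the arms. For real
$b>0$, let $F_i(b)$ be the number of scheduled plays of arm $i$ whose index and
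allowance are both at most $b$.

\begin{lemma}\label{lem:load}
For every $b>0$, we have $\sum_i\E[F_i(b)]\le2b$.
\end{lemma}

\begin{proof}
Each play counted has $t_{i,d}\le a_{i,d}+d-1<2b$, and the expected number of
plays scheduled at any one step is at most $1$.
\end{proof}

\subsubsection{Phase II: Assigning Levels}

Call a scheduled play $(i,d)$ an \emph{anchor} if $d\le a_{i,d}$. The first
scheduled play of an arm is always an anchor. The \emph{level} $\ell_{i,d}$ is
the allowance of the last anchor of arm $i$ with index at most $d$. Thus levels
are non-decreasing in $d$, and
\[ M\le\ell_{i,d}\le a_{i,d}\le B. \]
For $M=1$ this is essentially the gap-filling rule of~\cite{GKMR11}: a play
scheduled before about twice its depth is attached to its predecessor.

\subsubsection{Phase III: Scheduling the Sessions}

Each arm receives a randomly shifted geometric sequence of \emph{alarms}.
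(Such sequences are a standard tool; see, e.g.,~\cite{GK98}. It is important
here that each arm has its own shift.) The \emph{window} of an alarm $c$ is the
interval $[c,Wc)$. At an alarm, the arm tries to make the plays whose levels are
in the window. It may catch up on plays of lower level, but only up to index
$Wc$.

\begin{algorithm}[ht]
\caption{Algorithm \textsf{Windows}}
\begin{algorithmic}[1]
\STATE for each arm $i$, \textbf{sample} $\phi_i$ uniformly from $[0,x)$,
independently of everything else; the alarms of arm $i$ are the numbers
$e^{\phi_i+mx}$ for $m\in\mathbb Z$.
\FOR{each alarm $c\in(M/W,B]$ in increasing order, with $i$ its arm}
\IF{the arms other than $i$ have received fewer than $Wc$ plays in total}
\WHILE{the next play $(i,d)$ is scheduled, \textbf{and} $\ell_{i,d}<Wc$,
\textbf{and} ($\ell_{i,d}\ge c$ \textbf{or} $d\le Wc$)}
\STATE \textbf{play} arm $i$.
\ENDWHILE
\ENDIF
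\ENDFOR
\end{algorithmic}
\end{algorithm}

We assume that real numbers can be sampled and compared exactly, and we ignore
ties between alarms, which have probability zero. We first bound the amount of
preemption.

\begin{lemma}\label{lem:sessions}
Algorithm \textsf{Windows} has at most $\lceil\ln(BW/M)/x\rceil$ sessions per
arm, and fewer than $3WBe^{-x}$ returns.
\end{lemma}

\begin{proof}
The first quantity bounds the number of alarms of one arm in $(M/W,B]$.

For the second, let $b=WBe^{-x}$. The number of returns equals the number of
sessions that are not the last session of their arm. Suppose there is such a
session, take the latest one, and let $c$ be the alarm at which it starts. Its
arm has a later alarm that is at most $B$, so $ce^x\le B$. Hence
$1\le M<Wc\le b$. When the session starts, the other arms have received some
number $Z<Wc\le b$ of plays. So there are at most $2Z+1<3b$ sessions up to and
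including this one.
\end{proof}

The main step of the analysis is the following lemma.

\begin{lemma}\label{lem:served}
Condition on the trajectory and the schedule of arm $i$, and let $(i,d)$ be a
scheduled play. The probability that \textsf{Windows} makes this play by time
$B+M-1$ is at least $(\ln x-9/4)/x$.
\end{lemma}

\begin{proof}
Let $\ell=\ell_{i,d}$, let $c$ be the largest alarm of arm $i$ with $c\le\ell$,
and write $\ell=ce^v$. Then $v$ is uniform in $[0,x)$. Condition also on
$\phi_i$, and suppose that $v<h$. Then $\ell$ is in the window of $c$, and
$c\in(M/W,B]$. For $j\ne i$, let $Z_j$ be the number of plays of arm $j$ made
before alarm $c$.

\begin{claim}\label{cl:enough}
If $\sum_{j\ne i}Z_j<\ell$, then $(i,d)$ is made by time $B+M-1$.
\end{claim}

\begin{proof}
Since $\ell<Wc$, the \textbf{if} test at alarm $c$ succeeds. We check the
\textbf{while} condition for every $d'\le d$. First,
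$\ell_{i,d'}\le\ell<Wc$. Next, suppose that $\ell_{i,d'}<c$, and let $d_0$ be
the index of the last anchor up to $d$. The plays with indices from $d_0$ to $d$
have level $\ell\ge c$, so $d'<d_0\le a_{i,d_0}=\ell<Wc$.

Hence $(i,d)$ is made at alarm $c$, unless it was made earlier. In both cases it
follows fewer than $\ell\le a_{i,d}$ plays of other arms, and
Observation~\ref{obs:allow} applies.
\end{proof}

\begin{claim}\label{cl:mean}
$\sum_{j\ne i}\E[\min(Z_j,\ell)]\le c+2\ell h/x$.
\end{claim}

\begin{proof}
Let $c_j$ be the largest alarm of arm $j$ below $c$. Let $G_j$ be the number of
plays counted by $F_j(\ell)$ whose level lies in some window of arm $j$. We
first show that
\begin{equation}\label{eq:split}
\min(Z_j,\ell)\le F_j(Wc_j)+G_j .
\end{equation}
The left side counts the plays $(j,d')$ with $d'\le\ell$ that are made before
alarm $c$. Consider one of them, made at an alarm $c'\le c_j$. Its level is less
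than $Wc'$, and there are three cases.
\begin{enumerate}
\item[(i)] It is an anchor. Then $d'\le a_{j,d'}=\ell_{j,d'}<Wc'$, so it is
counted by $F_j(Wc_j)$.
\item[(ii)] It is not an anchor, and its level is below $c'$. Then the
\textbf{while} condition gives $a_{j,d'}<d'\le Wc'$, so it is again counted by
$F_j(Wc_j)$.
\item[(iii)] It is not an anchor, and its level is in $[c',Wc')$. Then
$a_{j,d'}<d'\le\ell$, so it is counted by $G_j$.
\end{enumerate}
This proves~\eqref{eq:split}.

Given $c$, the right side of~\eqref{eq:split} depends only on the schedule of
arm $j$ and on $\phi_j$. These are independent of each other and of what we have
conditioned on. As $\ln(c/c_j)$ is uniform in $(0,x]$, Lemma~\ref{lem:load}
gives
\[
\sum_{j\ne i}\E[F_j(Wc_j)]
=\frac1x\int_0^x\sum_{j\ne i}\E[F_j(Wce^{-\xi})]\,d\xi
\le\frac{2Wc}{x}=c .
\]
Any fixed level lies in a window of arm $j$ with probability $h/x$. So
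Lemma~\ref{lem:load} also gives
$\sum_{j\ne i}\E[G_j]=\frac hx\sum_{j\ne i}\E[F_j(\ell)]\le2\ell h/x$.
\end{proof}

If $\sum_{j\ne i}Z_j\ge\ell$, then $\sum_{j\ne i}\min(Z_j,\ell)\ge\ell$. By
Claim~\ref{cl:mean} and Markov's inequality, this has probability at most
$e^{-v}+2h/x$. We now apply Claim~\ref{cl:enough} and average over $v$. The play
is made in time with probability at least
\[
\frac1x\int_0^h\Bigl(1-e^{-v}-\frac{2h}x\Bigr)dv
\ \ge\ \frac1x\Bigl(\ln x-\ln2-1-\frac{(\ln W)^2}{W}\Bigr).
\]
Finally, $(\ln W)^2/W\le4/e^2$ for $W\ge1$, and $\ln2+1+4/e^2<9/4$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $y\ge e^3$ and $x=y+\ln(2y)$. In its first $B+M-1$ plays, \textsf{Windows}
earns at least $\frac{\ln y-3}{y}\LPOpt$ in expectation. It makes fewer than
$Be^{-y}$ returns, and it has at most $k$ sessions per arm for any positive
integer $k$ with $ky\ge\ln(B/M)$.
\end{theorem}

\begin{proof}
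By Lemma~\ref{lem:served} and linearity of expectation, the fraction of $\LPOpt$
earned is at least
\[
\frac{\ln y-9/4}{y+\ln(2y)}
\ \ge\ \frac{\ln y-9/4}{y}\Bigl(1-\frac{\ln(2y)}y\Bigr)
\ \ge\ \frac{\ln y-9/4-(\ln y)^2/y}{y}
\ \ge\ \frac{\ln y-3}{y}.
\]
For $y\ge e^3$ we have $3\ln(2y)\le y$, and so $3W\le2y$. Therefore
$3WBe^{-x}\le Be^{-y}$ and $\ln(BW/M)\le ky+\ln(2y)\le kx$. The remaining
statements now follow from Lemma~\ref{lem:sessions}.
\end{proof}

This gives the lower bounds in Theorem~\ref{thm:main1}, which are trivial for
$y<e^3$. Class (a) is immediate. For classes (b) and (c), we run the algorithm
with no extra plays (that is, with its integer parameter equal to $1$) and with
$y=\ln(B/M)$. It then makes fewer than $M$ returns, and hence has width at most
$M$. When the parameter of a class is below $e^4$, using $y=e^4$ in the
algorithm shows that the ratio is at least $e^{-4}$.

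\section{Bandits with Many Sessions}\label{sec:many}

We now take an arbitrary policy $\pi$ with at most $B$ plays, and convert it
into one with few sessions per arm. Running a policy on invented outcomes is a
familiar device in the study of adaptivity gaps (e.g.,~\cite{GNS17}). Here we
use it to save time.

\subsection{Simulating a Policy}

We run $\pi$ as a subroutine, and refer to its plays as \emph{requests}. At any
moment each arm is either \emph{real} or \emph{virtual}, and a virtual arm never
becomes real again. A request $(i,d)$ is answered as follows.
\begin{itemize}
\item If arm $i$ is virtual, we sample the transition ourselves and make no
play.
\item If arm $i$ is real, we report the outcome of its $d$th play. If that play
has not been made yet, we first play the arm in one \emph{batch} up to index
$\lfloor(1+\delta)d\rfloor$, and store the outcomes.
\end{itemize}
We call $\delta\ge0$ the \emph{lookahead}.

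An arm will only become virtual when it has no stored outcomes left to report,
and it is never played afterwards. So nothing changes in distribution if we take
the sampled transitions to be those of the arm's true, unobserved trajectory.
With this coupling, the simulated run is just the run of $\pi$. In particular,
it is independent of the coins that we use to select virtual arms.

\emph{In the proofs below we condition on the entire run of $\pi$.} Say that the
$t$th request $(i,d)$ is \emph{served} if we really make the play $(i,d)$ by
time $t$. Since $t\le B$, we then earn its reward within the budget. Hence if
every request is served with probability at least $\gamma$, we earn at least
$\gamma$ times the expected reward of $\pi$.

Let $N_j(t)$ be the number of requests to arm $j$ among the first $t$, and let
$Y_j(t)$ be the number of plays of arm $j$ that we have made after answering
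them.

\begin{observation}\label{obs:sim}
The $t$th request $(i,d)$ is served if arm $i$ is real when it is made and
$\sum_{j\ne i}Y_j(t)\le\sum_{j\ne i}N_j(t)$.
\end{observation}

Indeed, the play is made by time $d+\sum_{j\ne i}Y_j(t)$, whereas
$t=d+\sum_{j\ne i}N_j(t)$.

\subsection{Case I: Logarithmically Many Sessions}

At the start, make each arm virtual independently with probability $\frac12$.
Use lookahead $\delta=1$ throughout.

\begin{theorem}\label{thm:quarter}
This policy has at most $\log_2(B+1)$ sessions per arm, and earns at least a
quarter of the expected reward of $\pi$.
\end{theorem}

\begin{proof}
The $m$th batch of an arm begins at index $2^m-1$, which must be at most $B$.
This bounds the number of sessions.

Consider the $t$th request $(i,d)$. Let $R$ and $V$ be the sums of $N_j(t)$ over
the real arms $j\ne i$ and over the virtual arms $j\ne i$, respectively. Then
$\sum_{j\ne i}Y_j(t)\le2R$. By Observation~\ref{obs:sim}, the request is served
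if arm $i$ is real and $R\le V$. These two events are independent. The first has
probability $\frac12$, and by symmetry the second has probability at least
$\frac12$.
\end{proof}

\subsection{Case II: Reaching One Half}

The last proof loses a factor of $2$ twice: the arm may be virtual, and the time
saved may be too little. We now remove the second loss. The idea is to follow
$\pi$ without lookahead until we are almost sure to have saved $L$ plays, and
then to use a lookahead that wastes at most $L$ plays in total.

Fix integers $q\ge1$ and $1\le L\le B$, and let $H=4q^2(4q^3+1)L$. Let $T$ be
the first $t$ at which
\[ t-\max_jN_j(t)=H, \]
or $T=\infty$ if there is none. The left side starts at $0$, and it increases by
$0$ or $1$ with each request.

\begin{algorithm}[ht]
\caption{Algorithm \textsf{OneOfTwo}}
\begin{algorithmic}[1]
\STATE \textbf{make} each arm virtual independently with probability $1/q$.
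\STATE \textbf{sample} $\theta\in\{L,2L,\dots,4q^3L\}$ and $J\in\{1,2\}$
uniformly and independently.
\STATE \textbf{answer} the first $T$ requests with lookahead $0$. If during this
phase some arm is the $J$th arm to receive $\theta$ requests, call it the
\emph{victim}, and make it virtual just after its $\theta$th request (unless it
is virtual already).
\STATE \textbf{answer} the remaining requests with lookahead $\delta=L/B$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sess2}
Algorithm \textsf{OneOfTwo} has at most $H+2+2(B/L)\ln B$ sessions per arm.
\end{lemma}

\begin{proof}
All but at most $H$ of the requests in Step~3 go to a single arm. So each arm
has at most $H+1$ sessions in this sequence of requests, and omitting the
virtual requests cannot increase that number. In Step~4, the starting indices of
an arm's batches are at most $B$, and they grow by a factor of more than
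$1+\delta$ each time. Hence the arm has at most
$1+\ln B/\ln(1+\delta)\le1+2(\ln B)/\delta$ batches.
\end{proof}

\begin{lemma}\label{lem:saved}
Suppose that $T<\infty$, and let $V$ be the number of the first $T$ requests
that are answered virtually. Then $\Pr[V<L]\le1/q$.
\end{lemma}

\begin{proof}
Write $N_j=N_j(T)$ and $\mu=\sum_j\min(N_j,L)$. These are fixed by our
conditioning. We consider two cases.

\textbf{Case (i): $\mu\ge4q^2L$.} Here the requests are spread over many arms,
and Step~1 suffices. Let $V'\le V$ be the sum of $\min(N_j,L)$ over the arms
made virtual in Step~1. It is a sum of independent random variables in $[0,L]$,
so $\operatorname{Var}[V']\le L\,\E[V']$. Also $\E[V']=\mu/q\ge4qL$. By
Chebyshev's inequality,
\[
\Pr[V'<L]\le\Pr\bigl[V'\le\tfrac12\E[V']\bigr]\le\frac{4L}{\E[V']}\le\frac1q .
\]

\textbf{Case (ii): $\mu<4q^2L$.} We first show that two arms have
$N_j\ge(4q^3+1)L$. If not, then every arm except one with the most requests
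satisfies $N_j\le(4q^3+1)\min(N_j,L)$. Summing over these arms gives
$H\le(4q^3+1)\mu<H$, a contradiction. So there is a victim for every choice of
$\theta$ and $J$.

Fewer than $4q^2$ arms have $N_j\ge L$. The $4q^3$ possible intervals
$[\theta,\theta+L)$ are disjoint and lie in $[L,\infty)$. So with probability at
least $1-1/q$, the chosen interval contains no $N_j$. In that event the victim,
which has at least $\theta$ requests, has at least $\theta+L$ of them. Hence
$V\ge L$.
\end{proof}

\begin{theorem}\label{thm:half}
Let $B\ge3$ and $0<\varepsilon<\frac12$. Any policy $\pi$ can be converted into
one that has $O(\varepsilon^{-5/2}\sqrt{B\ln B})$ sessions per arm and earns at
least $\frac12-\varepsilon$ times the expected reward of $\pi$.
\end{theorem}

\begin{proof}
Run \textsf{OneOfTwo}, and consider the $t$th request $(i,d)$. For each
$\theta$, arm $i$ is the victim for at most one value of $J$. So it stays real
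throughout with probability at least $\frac12-\frac1q$. Suppose that it does.

If $t\le T$, then $Y_j(t)\le N_j(t)$ for all $j$, and the request is served. If
$t>T$, then the $V$ virtual requests of Step~3 all went to arms other than $i$,
and so
\[
\sum_{j\ne i}Y_j(t)\ \le\ (1+\delta)\sum_{j\ne i}N_j(t)-V
\ \le\ \sum_{j\ne i}N_j(t)+L-V .
\]
The request is then served provided that $V\ge L$. By Lemma~\ref{lem:saved} and
a union bound, each request is served with probability at least
$\frac12-\frac2q$.

Take $q=\lceil2/\varepsilon\rceil$. If $q^5>B\ln B$, then $\pi$ itself has few
enough sessions. Otherwise take $L=\lceil\sqrt{B\ln B/q^5}\,\rceil$, which is at
most $B$ and at most $2\sqrt{B\ln B/q^5}$. Since $H\le20q^5L$,
Lemma~\ref{lem:sess2} gives at most $42q^{5/2}\sqrt{B\ln B}+2$ sessions per arm.
\end{proof}

Applying Theorems~\ref{thm:quarter} and~\ref{thm:half} to an optimal policy
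proves Theorem~\ref{thm:main2}(a) and (b). If the limit on sessions is only
required in expectation, we can also say how the ratio climbs from $\frac12$ to
$1$.

\begin{corollary}\label{cor:expected}
Let $B\to\infty$, with $k\le B/2$ and $k/\sqrt{B\ln B}\to\infty$. The class of
policies with $B$ plays in which each arm has at most $k$ sessions in
expectation has ratio $\frac12+\frac kB+o(1)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:two}. For the lower bound, let
$k_0=\min(k,B^{3/4})$. By Theorem~\ref{thm:half}, some policy with at most $k_0$
sessions per arm earns $(\frac12-o(1))\Opt$. An optimal policy has at most
$\lceil B/2\rceil$ sessions per arm. Run the optimal policy with probability
$(k-k_0)/\lceil B/2\rceil$, and the other one otherwise.
\end{proof}

\section{Concluding Remarks}

We found the worst-case value of limited preemption, with its leading constant,
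for $k=o(\log B)$ sessions per arm and for $\sqrt{B\log B}\ll k\ll B$. Between
these ranges we know that the ratio is a constant, but not which one. Do
polylogarithmically many sessions suffice for $\frac12-\varepsilon$? Our
simulation would have to save time afresh at many scales, and a new victim at
each scale sacrifices too many arms. It would also be interesting to know
whether Corollary~\ref{cor:expected} holds when the limit on sessions is imposed
on every run.

\appendix

\section{Some Bad Examples}\label{app:bad}

\subsection{Encoding Deadlines}

Both of our examples use the gadget of~\cite[Appendix~A.3]{GKMR11}: a rare
transition to a long path with a reward at its end. We first record what the
gadget does in general.

A \emph{ticket system} gives each pair $(i,d)$, for $1\le i\le n$ and
$1\le d\le D$, a weight $w_{i,d}\in(0,1]$ and a positive integer deadline
$\tau_{i,d}\le B-1$. For small $\eta>0$, we build the following instance. Arm
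$i$ has a main path of $D$ states. When the $d$th of them is played, ticket
$(i,d)$ \emph{wins} with probability $\eta w_{i,d}$, and the arm moves to a side
path of $B-\tau_{i,d}$ states. Otherwise the arm continues along the main path.
The last state of each side path has reward $1$, all other rewards are $0$, and
every path ends in an absorbing state. (Replacing the absorbing states by long
paths makes each arm a tree.)

For a sequence $\sigma$ of arms, let $\score_M(\sigma)$ be the total weight of
the tickets $(i,d)$ such that the $d$th occurrence of $i$ in $\sigma$ exists and
has position at most $\tau_{i,d}+M-1$.

\begin{lemma}\label{lem:tickets}
The following hold, with implied constants depending only on $n$ and $D$.
\begin{enumerate}
\item[(i)] For every sequence $\sigma$, we have
$\Opt\ge\eta\,\score_1(\sigma)-O(\eta^2)$.
\item[(ii)] Consider a deterministic policy with at most $B+M-1$ plays, and let
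$\sigma$ be its sequence of plays when no ticket wins. Its expected reward is at
most $\eta\,\score_M(\sigma)+O(\eta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decide all tickets independently in advance. If none wins, there is no reward.
Two or more win with probability $O(\eta^2)$, and the reward is always at most
$n$. Ticket $(i,d)$ is the only winner with probability
$\eta w_{i,d}-O(\eta^2)$. In that event, the policy in (ii) follows $\sigma$
until it makes the play $(i,d)$. If this happens at time $t$, then it can reach
the reward only if $t+B-\tau_{i,d}\le B+M-1$. This proves (ii). For (i), follow
$\sigma$ until a ticket wins, and then spend the rest of the budget on its arm.
\end{proof}

A randomized policy is a mixture of deterministic ones, and with positive
probability no ticket wins. So the sequences $\sigma$ in (ii) obey any limit on
sessions or width that the policy obeys. Letting $\eta\to0$, it is enough to
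compare scores of sequences.

\subsection{Badness Due to Many Scales}

Let $M\le n<B$, and take $n$ identical arms with
\[
D=\lfloor(B-1)/n\rfloor,\qquad w_{i,d}=1/d,\qquad \tau_{i,d}=nd .
\]
Write $m=\ln(B/n)$.

\medskip\noindent\textbf{Unrestricted solutions.} Round-robin meets every
deadline. Since $D+1\ge B/n$, its score is
$n\sum_{d\le D}1/d\ge n\ln(D+1)\ge nm$.

\medskip\noindent\textbf{Restricted solutions.} We handle sessions and width
together. A \emph{group} is a non-empty set of plays of one arm. If its first
and last plays are at times $t_1$ and $t_2$, its \emph{span} is the interval
$[t_1,t_2)$.

\begin{lemma}\label{lem:groups}
Let $\sigma$ have length at most $2B$. Suppose that its plays are partitioned
into $G$ groups, and that no point lies in more than $P$ spans. Then for every
$y\ge1$, with $\lambda=1+\ln(2y)$,
\[ \score_M(\sigma)\ \le\ G\lambda+Pm+\frac ny(\lambda+m). \]
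\end{lemma}

\begin{proof}
Consider the plays that contribute to the score. Call such a play, with index
$d$ and time $t$, \emph{deep} if $d\ge yt/n$, and \emph{shallow} otherwise.

A deep play at time $t$ has weight at most $\min(1,n/(yt))$. So the deep plays
contribute at most
\[
\int_0^{2B}\min\Bigl(1,\frac n{yt}\Bigr)dt
=\frac ny\Bigl(1+\ln\frac{2By}n\Bigr)=\frac ny(\lambda+m).
\]

A shallow play has $t\le nd+M-1\le2nd$ and $d<yt/n$. With
$g(t)=\max(1,t/(2n))$, this gives $g(t)\le d\le2y\,g(t)$. Hence the shallow
plays of a group with span $[t_1,t_2)$ have distinct indices in
$[g(t_1),\,2y\,g(t_2)]$. For reals $1\le a\le b$, we have
$\sum_{a\le d\le b}1/d\le1+\ln(b/a)$. So these plays contribute at most
\[ \lambda+\ln g(t_2)-\ln g(t_1). \]
The function $\ln g$ is non-decreasing, and it goes from $0$ to $m$ on $[0,2B]$.
As the spans cover each point at most $P$ times, the sum over all groups is at
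most $G\lambda+Pm$.
\end{proof}

\begin{theorem}
Each class in Theorem~\ref{thm:main1} with $y\ge1$ has ratio at most
$(\ln y+7)/y$.
\end{theorem}

\begin{proof}
Every ratio is at most $1$, as an instance whose only reward is at one start
state shows. Since $\ln y+7\ge y$ on $[1,9]$, we may assume that $y\ge9$. Class
(b) is contained in class (c), so we only consider (a) and (c). For (c), put
$k=1$.

Take $n=\lceil y\rceil M$. Then
$m=ky-\ln\lceil y\rceil\ge k(y-\ln(2y))>0$, so $n<B$ as required. In class (a),
let the groups be the sessions; then $G\le nk$, and we may take $P=1$. In class
(c), let each group consist of all the plays of one arm; then $G\le n$, and we
may take $P=M$. In both cases $G\le nk$ and $P\le n/y$. By
Lemmas~\ref{lem:tickets} and~\ref{lem:groups}, the ratio is at most
\[
\frac{\lambda(k+1/y)}{m}+\frac2y
\ \le\ \frac1y\Bigl(\frac{\lambda(y+1)}{y+1-\lambda}+2\Bigr)
\ =\ \frac1y\Bigl(\lambda+\frac{\lambda^2}{y+1-\lambda}+2\Bigr).
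\]
For $y\ge9$ we have $\lambda^2+3\lambda\le3(y+1)$: this holds at $y=9$, and
thereafter the left side has derivative $(2\lambda+3)/y<3$. So the last
expression is at most $(\lambda+5)/y\le(\ln y+7)/y$.
\end{proof}

\subsection{Badness Due to Fine Interleaving}

Now let $B\ge3$, and take two arms with $D=\lfloor(B-1)/2\rfloor$, unit weights,
and deadlines
\[ \tau_{1,d}=2d-1,\qquad\tau_{2,d}=2d . \]
The alternating sequence $1,2,1,2,\dots$ meets every deadline, and has score
$2D\ge B-2$. The next theorem implies Theorem~\ref{thm:main2}(c).

\begin{theorem}\label{thm:two}
The class of policies with $B$ plays in which each arm has at most $k$ sessions
in expectation has ratio at most $\frac12+\frac k{B-2}$.
\end{theorem}

\begin{proof}
Suppose that a sequence $\sigma$ meets the deadlines of both $(1,d)$ and
$(2,d)$. The first deadline forces $(1,d)$ to precede $(2,d)$. The second forces
$(2,d)$ to precede $(1,d+1)$, if that play is made at all. So a session of arm
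$1$ ends with the play $(1,d)$. Hence, if arm $1$ has $k(\sigma)$ sessions in
$\sigma$, then $\score_1(\sigma)\le D+k(\sigma)$.

Now let $\sigma$ be the random sequence that a policy in the class follows when
no ticket wins. The event that no ticket wins has probability $1-O(\eta)$, and
it is independent of the policy's coins. So $\E[k(\sigma)]\le k(1+O(\eta))$. By
Lemma~\ref{lem:tickets}, letting $\eta\to0$, the ratio is at most
$(D+k)/(2D)\le\frac12+\frac k{B-2}$.
\end{proof}

\end{document}
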